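# TOTAL INFORMATION AND COVERAGE DETERMINE THE LEARNING BOUNDARY OF EVERY FINITE FAMILY UP TO CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many i.i.d. observations identify an unknown member of a finite family of distributions? For two candidates, the Hellinger distance gives the answer. For $M$ candidates, the classical general bounds differ by a factor of order $\ln M$. We characterize the minimax sample complexity of every finite family up to universal constants, at every error level $\delta\le 1/4$, with no assumption on symmetry, supports, or likelihood ratios.

The characterization divides the alternatives to a target into two sets. One is charged a Hellinger union bound, which measures total information. The other is charged the time a coupon collector needs to strike it out with decisive observations. The sample complexity is a max-min, over subfamilies and targets, of the cost of the best division. The coverage term is not a one-observation formula, and every coupon collector with group drawings occurs as such a term. As a consequence, changing the densities and the Hellinger distances by bounded factors changes the sample complexity by a bounded factor.

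We also give criteria for a sharp boundary when the sample complexity diverges. With labels from a bounded alphabet, the boundary is sharp unless a subfamily of size polynomial in the sample complexity is as hard as the whole family, up to a constant. With bounded likelihood ratios, it is sharp exactly when no pair of candidates is that hard.

## 1 INTRODUCTION

A learner sees i.i.d. observations from one of $M$ known distributions and must name the right one. This task is called exact recovery in the study of planted models and $M$-ary hypothesis testing in statistics. Its sample complexity is known up to constants for $M=2$ (Bar-Yossef, 2002; Pensia et al., 2024). In general, if $h_{\min}$ is the least squared Hellinger distance between two candidates, the sample complexity at constant error lies between the orders $1/h_{\min}$ and $(\ln M)/h_{\min}$. Metric entropy closes this gap when Kullback–Leibler and Hellinger divergences are comparable (Le Cam, 1973; Birgé, 1983; Yang & Barron, 1999). That condition fails whenever one observation can rule a candidate out, as in noiseless concept learning and planted constraint satisfaction.

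Anonymous (2026) calls the sample size at which recovery becomes possible the *learning boundary*, and asks which properties of the input determine it. That paper proposes two necessary conditions, total information and coordinate coverage. It finds the critical window of planted $k$-SAT, where coverage binds, and compares the two conditions on five more families. It leaves open whether other families present other obstructions.

We show that they do not, once both notions are put in the right general form. Information must be measured by Hellinger distance rather than mutual information. Coverage must refer to alternatives rather than coordinates, and must allow evidence that is strong without being conclusive. Finally, the two notions combine by dividing the alternatives between them.

The main difficulty is cancellation. A likelihood ratio balances observations against an alternative with observations that favor it, and these may be arbitrarily correlated across alternatives. Our coverage process ignores all favorable observations. We compare the two by splitting the sample into batches, each of which is used in turn to test what another batch suggests. The results are as follows.

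- We characterize the minimax sample complexity of every finite family up to universal constants, for all $\delta\le1/4$ (Thm. 2.1). A companion result describes the Bayes error under every prior, up to constant factors in both the error and the sample size (Thm. 2.2).
- We deduce that two coarse properties of the input fix the order of the boundary: the Hellinger distances and the densities, each known up to a bounded factor (Thm. 3.2).
- We prove that a wide transition always comes from a hard subfamily of controlled size (Thm. 4.1). This gives a necessary and sufficient condition for sharpness under bounded likelihood ratios, and a sufficient condition in general (Cor. 4.2).

App. A compares these results with earlier work, and App. B contains the proofs.

## 2 Information and Coverage Requirements for Exact Recovery

Let $\Theta$ be finite with $|\Theta|\ge2$. Let $\{P_\theta:\theta\in\Theta\}$ be distinct probability laws with densities $p_\theta$ relative to a common measure. For nonempty $S\subseteq\Theta$, let $m^*(S,\delta)$ be the least number of i.i.d. observations from which some randomized estimator errs with probability at most $\delta$ under every $\theta\in S$. Put $m^*(\delta)=m^*(\Theta,\delta)$.

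Fix a target $\theta$. For an alternative $j\ne\theta$, write

$$r_j(z)=\frac{p_j(z)}{p_\theta(z)},\qquad h_j=h(\theta,j)=1-\int\sqrt{p_\theta p_j}.$$

### 2.1 Total Information

The *information time* of a set $A$ of alternatives is

$$T^{\rm inf}_\delta(\theta,A)=\min\Big\{m\ge0:\ \sum_{j\in A}e^{-mh_j}\le\delta\Big\}.$$

By the Gibbs variational principle, the condition says that

$$m\,\mathbb E_{j\sim\rho}h_j\ \ge\ H(\rho)+\ln(1/\delta)$$

for every law $\rho$ on $A$. Like Fano's bound, it compares the accumulated information with the entropy of the alternatives.

### 2.2 Coverage by Decisive Observations

Call an observation $z$ *decisive* against $j$ if $r_j(z)\le1/4$. Draw $Z_1,Z_2,\dots$ from $P_\theta$. Each observation that is decisive against $j$ strikes $j$ out with probability $1-r_j(Z_i)$, using independent coins. Other observations have no effect on $j$. Given the sample, $j$ survives with probability

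$$a_j(Z_{1:m})=\prod_{i\le m:\ r_j(Z_i)\le1/4}r_j(Z_i).$$

This is a coupon collector with group drawings. The *coverage time* $T^{\rm cov}_\delta(\theta,B)$ is the least $m\ge0$ at which all of $B$ has been struck out with probability at least $1-\delta$. It may be infinite.

### 2.3 Completeness of the Two Requirements

The cost of separating $\theta$ from the rest of $S$ is the cost of the best division of the alternatives,

$$T_\delta(\theta,S)=\min_{A\sqcup B=S\setminus\{\theta\}}\Big[T^{\rm inf}_\delta(\theta,A)+T^{\rm cov}_\delta(\theta,B)\Big].$$

The division does not depend on the sample.

**Theorem 2.1 (The learning boundary of a finite family).** *For every finite family and every $\delta\in(0,1/4]$,*

$$\frac{T(\delta)}{3200}\ \le\ m^*(\delta)\ \le\ 154\,T(\delta),\qquad\text{where}\quad T(\delta)=\max_{\varnothing\ne S\subseteq\Theta}\ \min_{\theta\in S}\ T_\delta(\theta,S).$$

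The proof is in App. B.5. The cost $T_\delta(\theta,S)$ increases with $S$. Hence, if the model is equivariant under a group acting transitively on $\Theta$, then $T(\delta)=T_\delta(\theta,\Theta)$ for any $\theta$. Without symmetry, the max-min accounts for the learner's freedom to prefer some candidates when the data are inconclusive.

For the Bayesian problem, let $\pi$ be a prior and discard the candidates of mass zero. Order the rest by decreasing mass, breaking ties arbitrarily, and write $j\prec\theta$ when $j$ comes first. With $\theta\sim\pi$ and $Z_{1:m}\sim P_\theta^{\otimes m}$, define

$$\Phi_\pi(m)=\mathbb E\min\Big\{1,\ \sum_{j\prec\theta}\frac{\pi_j}{\pi_\theta}\,e^{-mh_j}\,a_j(Z_{1:m})\Big\}.$$

**Theorem 2.2 (Bayes error under every prior).** *The Bayes error satisfies, for every $m\ge1$,*

$$\mathrm{Err}_\pi(11m)\le22\,\Phi_\pi(m),\qquad \Phi_\pi(20m)\le8\,\mathrm{Err}_\pi(m).$$

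The proof is in App. B.6.

## 3 Exact-Recovery Regimes Across Finite Families

If no observation is decisive, then $B$ must be empty and total information alone sets the boundary.

At the other extreme, suppose that every likelihood ratio is $0$ or $1$, as in planted $k$-SAT. Then $j$ survives with probability $(1-h_j)^m$, so $T^{\rm cov}_\delta\le T^{\rm inf}_\delta$ on every set. In this case $T_\delta(\theta,S)$ is, within a factor two, the time at which the version space in $S$ shrinks to $\{\theta\}$.

The last row of Tab. 1 shows that in general the division is needed.

**Table 1.** Orders of magnitude at $\delta=1/4$. A hidden-pixel observation is a uniform string $R\in\{0,1\}^d$ with its bit $R_\theta$ reported through crossover noise $1/3$. An erasure observation reveals the target with probability $1/2$. In the last row, the target is a pair and each observation reports on both components.

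| Family | $T^{\rm inf}$, all alternatives | $T^{\rm cov}$, all alternatives | $m^*$ |
|---|---|---|---|
| Hidden pixel, $d$ candidates | $\ln d$ | $\infty$ | $\ln d$ |
| Erasure, $M$ candidates | $\ln M$ | $1$ | $1$ |
| Planted $k$-SAT, fixed $k$ | $n\ln n$ | $n\ln n$ | $n\ln n$ |
| Erasure $\times$ hidden pixel | $\ln(Md)$ | $\infty$ | $\ln d$ |

Any general characterization must be able to express coverage times, because all of them occur.

**Proposition 3.1 (Every collector is a recovery problem).** *Let $D$ be a random subset of $[n]$ containing each element with positive probability. Let $t_\delta$ be the least number of independent copies that cover $[n]$ with probability at least $1-\delta$. For the target $\sigma\in\{0,1\}^n$ and the observation $(D,\sigma|_D)$, we have $t_\delta/2\le m^*(\delta)\le t_\delta$ for all $\delta\le1/4$.*

This includes the threshold of every nontrivial increasing property of a sample from a finite set. Take as coupons the maximal sets that lack the property, and let a sampled point collect those that do not contain it. Thm. 2.1 says that, beyond such covering problems, noise contributes only a Hellinger union bound.

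Although a coverage time may be hard to compute, it is monotone in the evidence. This makes different families comparable.

**Theorem 3.2 (Invariance of the boundary).** *Let $\{P_\theta\}$ and $\{Q_\theta\}$ be finite families on the same observation space, with densities $p_\theta$ and $q_\theta$. Suppose that for some $K\ge1$ and all $\theta,\theta'$,*

$$p_\theta/K\le q_\theta\le Kp_\theta,\qquad h_Q(\theta,\theta')\ge h_P(\theta,\theta')/K.$$

*Then $m_Q^*(\delta)\le CK^5\,m_P^*(\delta)$ for all $\delta\le1/4$, where $C$ is universal.*

The proof is in App. B.8. A direct change of measure would lose a factor $K^m$ in the error. Neither hypothesis can be dropped. The first two rows of Tab. 1 with $d=M$ have comparable Hellinger distances. The pairs $\mathrm{Bernoulli}(1/2\pm\varepsilon)$ have comparable densities for all $\varepsilon\le1/4$.

For example, take any finite concept class and any distribution on examples. Suppose that negative labels are reported correctly, while a positive label at $x$ is flipped with a known probability $\alpha(x)\in[\eta,1-\eta]$. Thm. 3.2 applies in both directions between any two such functions $\alpha$, with $K=O(1/\eta)$. All these one-sided noise models therefore have the same sample complexity, up to a factor depending only on $\eta$.

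## 4 A Sharp Exact-Recovery Boundary in General Families

We now compare the sample size $m^*(1-\delta)$, at which recovery has a small chance, with the size $m^*(\delta)$, at which it is nearly certain. Two parameters limit the effect of one observation. Let $\beta\in[1,\infty]$ be the least number such that $p_\theta\le\beta p_{\theta'}$ almost everywhere for all pairs, and let

$$\Gamma=\int\max_\theta p_\theta .$$

If an observation consists of a target-independent covariate and one of $q$ labels, then $\Gamma\le q$.

**Theorem 4.1 (A wide transition comes from a small subfamily).** *Let $\delta\in(0,1/4]$, and let $1\le s\le m$ be integers with $m\ge m^*(1-\delta)$. Put*

$$b=\ln\min\Big\{\beta,\ \frac{128\,\Gamma m}{\delta^2}\Big\},\qquad N=\exp\Big(\frac{540\,(b+2)\,m}{\delta^2s}\Big).$$

*Then*

$$m^*(\delta)\ \le\ m+s+\max_{|S|\le N}m^*(S,\delta/4).$$

The proof is in App. B.9. Now consider a sequence of families with $m^*:=m^*(1/4)\to\infty$. Call its boundary *sharp* if $m^*(\delta)/m^*(1-\delta)\to1$ for every fixed $\delta\in(0,1/4]$.

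**Corollary 4.2 (Criteria for a sharp boundary).**

*(a) The boundary is sharp if, for every fixed $c>0$,*

$$\max_{|S|\le(\Gamma m^*)^c}m^*(S,1/4)=o(m^*).$$

*(b) If $\beta$ is bounded along the sequence, the boundary is sharp if and only if $m^*h_{\min}\to\infty$. In that case $m^*(\delta)-m^*(1-\delta)=O_{\beta,\delta}\big(\sqrt{m^*/h_{\min}}\big)$.*

The next result shows that the polynomial size in (a) is needed, and that (a) applies where coverage binds.

**Proposition 4.3 (Reach of the criterion).**

*(a) There are families with $\Gamma\le2$ and $m^*\to\infty$ whose boundary is not sharp, although all subfamilies of size $(m^*)^{o(1)}$ are learned from $o(m^*)$ observations.*

*(b) Fix $k\ge2$. Consider planted $k$-SAT with any candidate set $\Theta\subseteq\{0,1\}^n$, and any scope law that includes each coordinate with probability at least $\xi$. If $m^*\to\infty$ and $\xi m^*/\ln\ln m^*\to\infty$, the boundary is sharp.*

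In the uniform model of Anonymous (2026), $\xi m^*$ has order $\ln n$, so (b) applies.

## 5 Conclusion

Up to universal constants, an alternative can be excluded in only two ways: by a Hellinger union bound, or by decisive observations. The best division of the alternatives between the two locates the exact-recovery boundary of every finite family. When labels or likelihood ratios are bounded, a diverging boundary is also sharp unless a small subfamily already carries a constant fraction of the difficulty. App. C discusses limitations.

## A Related Work

**The learning boundary.** The contrast between total information and coverage is due to Anonymous (2026), where both are necessary conditions. Thm. 2.1 concerns the modified notions of Sec. 2. It does not claim that the original two conditions are sufficient.

**Hypothesis testing.** Pensia et al. (2024) give constant-factor formulas for two hypotheses with unequal priors or unequal errors. For many hypotheses, the Hellinger union bound is classical. So is the matching of Hellinger entropy with Fano's inequality when the divergences are comparable (Le Cam, 1973; Birgé, 1983; Yang & Barron, 1999). We know of no earlier constant-factor characterization for arbitrary finite families.

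**Teaching and decomposition.** The max-min in Thm. 2.1 and the order used in its proof come from recursive teaching (Zilles et al., 2011; Doliwa et al., 2014). Without noise, that order gives a learner at once. With noise, later candidates can win by chance, and Lem. B.3 is needed to exclude them.

In form, Thm. 2.1 resembles the Bernoulli theorem (Bednorz & Latała, 2014; Liu & Zadik, 2026), in which the best mixture of two simple bounds is sharp. We do not use that theorem.

**Sharp thresholds.** The principle that coarse thresholds have local causes is due to Friedgut (1999), for monotone properties. Tillich & Zémor (2000) prove sharpness of the decoding error for binary linear codes of growing distance, and Pernice et al. (2024) extend this to $q$-ary symmetric channels. Cor. 4.2(b) is a counterpart for i.i.d. observations that needs no linearity, symmetry, or monotone decoding region.

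The proof of Thm. 4.1 adapts an idea of Salez (2025), who proves cutoff for diffusions by bounding the variance of the information content by the rate of change of its mean. Passing from weak success to list decoding goes back to Ahlswede & Dueck (1976).

## B Proofs

### B.1 Notation and Standard Facts

Fix a target $\theta$, and let $\ell_j(Z_{1:m})=\prod_{i\le m}r_j(Z_i)$. Under $P_\theta$,

$$\mathbb E r_j\le1,\qquad \mathbb E\sqrt{r_j}=1-h_j,\qquad \mathbb E(1-\sqrt{r_j})^2\le2h_j.\tag{1}$$

For a set $J$ of alternatives and weights $w_j\ge1$, define

$$e_m=\mathbb E\min\Big\{1,\sum_{j\in J}w_j\ell_j(Z_{1:m})\Big\},\qquad f_m=\mathbb E\min\Big\{1,\sum_{j\in J}w_je^{-mh_j}a_j(Z_{1:m})\Big\}.$$

The weights equal one unless specified. We use four standard facts.

*Union bound.* By (1) and Markov's inequality, maximum likelihood among $N$ candidates errs with probability at most $Ne^{-mh_{\min}}$.

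*Voting.* If an estimator has error at most $\delta\le1/4$ at every target, the plurality of $k$ independent runs has error at most $(4\delta(1-\delta))^{k/2}\le\delta^{k/10}$.

*Minimax theorem.* For finite $\Theta$, the infimum over randomized estimators of the maximal error equals the supremum over priors of the Bayes error.

*Posterior sampling.* Let $\theta\sim\pi$, and let $\theta'$ be a draw from the posterior. Given the data, $\theta$ and $\theta'$ are i.i.d. Each differs from the posterior mode with probability $\mathrm{Err}_\pi$, so

$$\mathrm{Err}_\pi\le\mathbb P(\theta'\ne\theta)\le2\,\mathrm{Err}_\pi .$$

With $L=\sum_{j\ne\theta}(\pi_j/\pi_\theta)\ell_j$, we have $\mathbb P(\theta'\ne\theta)=\mathbb E[L/(1+L)]$. Since $\min\{1,L\}\le2L/(1+L)$,

$$\mathbb E\min\{1,L\}\le4\,\mathrm{Err}_\pi.\tag{2}$$

### B.2 Exchanging Likelihood and Coverage

For $\kappa\in(0,1/4]$, define $a_j^\kappa$ like $a_j$, with the threshold $\kappa$ in place of $1/4$.

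**Lemma B.1 (Exchange).** *For every $m\ge1$, $J$, and weights $w_j\ge1$:*

*(a) $e_{11m}\le11f_m$.*

*(b) For every $\kappa\in(0,1/4]$,*

$$\mathbb E\min\Big\{1,\sum_{j\in J}w_je^{-5mh_j/\kappa}\sqrt{a_j^\kappa(Z_{1:2m})}\Big\}\le2e_m .$$

*In particular, $f_{20m}\le2e_m$.*

*Proof.* Split a sample into $k$ batches $Z^1,\dots,Z^k$ of size $m$. Suppose that nonnegative variables $X_{j,t}$ satisfy $\mathbb E[X_{j,t}\mid Z^t]\le V_j(Z^t)$ for $t=1,\dots,k$. Their geometric mean $Y_j=\prod_tX_{j,t}^{1/k}$ is at most $\sum_tX_{j,t}$. The function $\min\{1,\cdot\}$ is nondecreasing, subadditive, and concave. Applying Jensen's inequality to the $t$-th term conditionally on $Z^t$ gives

$$\mathbb E\min\Big\{1,\sum_jw_jY_j\Big\}\le k\,\mathbb E\min\Big\{1,\sum_jw_jV_j(Z^1)\Big\}.\tag{3}$$

*(a)* Take $k=11$. Let $\psi(r)=r^{2/5}$ for $r\le1/4$ and $\psi(r)=r^{1/2}$ otherwise. Put

$$X_{j,t}=a_j(Z^t)\prod_{i\notin\text{batch }t}\psi(r_j(Z_i)).$$

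In $\prod_tX_{j,t}$, a decisive observation contributes $r\cdot r^4$, and any other observation contributes $r^5$. Hence $Y_j=\ell_j(Z_{1:11m})^{5/11}$.

Write $x=\sqrt r$. For $x\le1/2$,

$$x^{4/5}\le x+\tfrac15(1-x)\le x+\tfrac25(1-x)^2 .$$

Thus $\psi(r)\le x+\frac25(1-x)^2$ for all $r$, and (1) gives $\mathbb E\psi(r_j)\le1-h_j/5$. There are $10m$ observations outside batch $t$, so we may take $V_j=e^{-mh_j}a_j$.

Finally, $w_j\ge1$ implies

$$\min\Big\{1,\sum_jw_j\ell_j\Big\}\le\min\Big\{1,\sum_j(w_j\ell_j)^{5/11}\Big\}\le\min\Big\{1,\sum_jw_jY_j\Big\}.$$

Now (3) proves (a).

*(b)* Take $k=2$. Let $\chi(r)=1$ for $r\le\kappa$ and $\chi(r)=1/r$ otherwise. Put

$$X_{j,t}=e^{-5mh_j/\kappa}\,\ell_j(Z^t)\prod_{i\notin\text{batch }t}\chi(r_j(Z_i)).$$

The product $r\chi(r)$ equals $r$ for $r\le\kappa$ and equals $1$ otherwise. Hence $Y_j=e^{-5mh_j/\kappa}\sqrt{a_j^\kappa(Z_{1:2m})}$. We claim that

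$$\chi(r)\le3-2x+\frac2\kappa(1-x)^2 .$$

For $r\le\kappa$, this holds because $x\le1/2$. For $r>\kappa$, use the identity

$$x^{-2}-3+2x=(1-x)^2\,\frac{2x+1}{x^2}.$$

The last fraction decreases in $x$ and is at most $2/\kappa$ at $x=\sqrt\kappa$.

By (1), $\mathbb E\chi(r_j)\le1+2h_j+4h_j/\kappa\le e^{5h_j/\kappa}$. So (3) applies with $V_j=\ell_j$. For the last assertion, take $\kappa=1/4$ and use $a_j(Z_{1:20m})\le\sqrt{a_j(Z_{1:2m})}$. ∎

### B.3 Dividing the Alternatives

In $f_m$, information and coverage act on every alternative together. Doubling the sample separates them.

**Lemma B.2 (Division).** *If $f_m\le\delta/2$ with unit weights, then $J=A\sqcup B$ with $T^{\rm inf}_\delta(\theta,A)\le2m$ and $T^{\rm cov}_\delta(\theta,B)\le2m$.*

*Proof.* Put $u_j=e^{-mh_j}$. Let $G$ be the event $\sum_{j\in J}u_ja_j(Z_{1:m})<1$, and put $v_j=\mathbb E[a_j(Z_{1:m})\mathbf 1_G]$. Then

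$$f_m=\mathbb P(G^c)+\sum_{j\in J}u_jv_j .$$

Let $A=\{j\in J:u_j\le v_j\}$ and $B=J\setminus A$. For $A$,

$$\sum_{j\in A}e^{-2mh_j}=\sum_{j\in A}u_j^2\le\sum_{j\in A}u_jv_j\le\delta .$$

For $B$, use two independent batches of size $m$. The probability that $G$ holds in both and that $j$ survives both is $v_j^2$. Some member of $B$ therefore survives with probability at most

$$2\,\mathbb P(G^c)+\sum_{j\in B}v_j^2\ \le\ 2\,\mathbb P(G^c)+\sum_{j\in B}u_jv_j\ \le\ 2f_m\ \le\ \delta .$$

∎

### B.4 Decoding from an Order

Fix a total order on $\Theta$ and $\gamma\in(0,1)$. Call a candidate a *record* of a batch if its likelihood is positive and every earlier candidate has at most $\gamma$ times that likelihood. Given two independent batches of equal size, the *record decoder* returns the last candidate that is a record of both. If there is none, its output is arbitrary.

**Lemma B.3 (Record decoder).** *Suppose that under $P_\theta$, the target $\theta$ fails to be a record of a batch with probability at most $\varepsilon$. Then the record decoder errs at $\theta$ with probability at most $2\varepsilon+2\gamma/(1-\gamma)$.*

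*Proof.* Let $R_{t,i}$ be the $i$-th record after $\theta$ in batch $t\in\{1,2\}$, when it exists. Its likelihood ratio against $\theta$ in that batch is at least $\gamma^{-i}$.

Let $E_{t,i}$ be the event that $R_{t,i}$ exists and also has likelihood ratio at least $\gamma^{-i}$ in the other batch. The candidate $R_{t,i}$ is determined by batch $t$. Conditioning on that batch and using Markov's inequality gives $\mathbb P(E_{t,i})\le\gamma^i$.

Suppose that $\theta$ is a record of both batches and the decoder errs. Then a later candidate is a record of both, say $R_{1,i}=R_{2,i'}$. If $i\le i'$, its ratio in batch 2 is at least $\gamma^{-i'}\ge\gamma^{-i}$, so $E_{1,i}$ occurs. If $i>i'$, then $E_{2,i'}$ occurs in the same way. Summing over $t$ and $i$ finishes the proof. ∎

### B.5 Proof of Theorem 2.1 (The Learning Boundary of a Finite Family)

*Necessity.* Let $n=40\,m^*(\delta)$. Voting gives an estimator with error at most $\delta^4\le\delta/64$ from $n$ observations. Fix $S$, and apply (2) to the uniform prior on $S$. Some $\theta\in S$ then satisfies

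$$e_n\le\delta/16\qquad\text{for }J=S\setminus\{\theta\}.\tag{4}$$

Lem. B.1(b) gives $f_{20n}\le\delta/8$. Lem. B.2 then gives $T_\delta(\theta,S)\le80n=3200\,m^*(\delta)$.

*Sufficiency.* Let $t=T(\delta)$. Starting from $S=\Theta$, choose $\theta\in S$ with $T_\delta(\theta,S)\le t$, place it after all other members of $S$, remove it, and repeat. In the resulting order, the set $J$ of predecessors of any $\theta$ has a division $A\sqcup B$ whose two times are both at most $t$.

Take $7t$ observations. Then

$$\sum_{j\in A}e^{-7th_j}\le\Big(\sum_{j\in A}e^{-th_j}\Big)^7\le\delta^7 .$$

Each of the seven batches of size $t$ strikes out all of $B$ with probability at least $1-\delta$. So some member of $B$ survives with probability at most $\delta^7$. Given the sample, the probability that some member survives is

$$1-\prod_{j\in B}(1-a_j)\ \ge\ 1-e^{-\sum_{j\in B}a_j}\ \ge\ \tfrac12\min\Big\{1,\sum_{j\in B}a_j\Big\}.$$

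It follows that $f_{7t}\le3\delta^7$, and Lem. B.1(a) gives $e_{77t}\le33\delta^7$.

Use the record decoder with batches of size $77t$ and $\gamma=\delta/8$. If $\theta$ is not a record, then $\sum_{j\in J}\ell_j>\gamma$, which has probability at most $e_{77t}/\gamma\le264\,\delta^6$. By Lem. B.3, the error at every target is at most

$$528\,\delta^6+\frac{\delta}{3}\le\Big(\frac{528}{1024}+\frac13\Big)\delta\le\delta .$$

Hence $m^*(\delta)\le154t$. ∎

### B.6 Proof of Theorem 2.2 (Bayes Error Under Every Prior)

For each $\theta$, take $J=\{j:j\prec\theta\}$ and $w_j=\pi_j/\pi_\theta\ge1$. The $\pi$-average of $f_m$ is $\Phi_\pi(m)$. Let $\bar e_m$ be the $\pi$-average of $e_m$.

By (2), $\bar e_m\le4\,\mathrm{Err}_\pi(m)$. A posterior draw $\theta'$ is exchangeable with $\theta$, and the posterior mass of $J$ is at most $\min\{1,\sum_{j\in J}w_j\ell_j\}$. Therefore

$$\mathrm{Err}_\pi(m)\le\mathbb P(\theta'\ne\theta)=2\,\mathbb P(\theta'\prec\theta)\le2\bar e_m .$$

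Averaging Lem. B.1 over $\theta$ gives $\bar e_{11m}\le11\,\Phi_\pi(m)$ and $\Phi_\pi(20m)\le2\bar e_m$. Both claims follow. ∎

### B.7 Proof of Proposition 3.1 (Every Collector Is a Recovery Problem)

Let $W$ be the number of uncovered coordinates. Guessing them uniformly has error $1-\mathbb E2^{-W}$ at every target, and it is Bayes optimal for the uniform prior. This is therefore the minimax error.

It lies between $\mathbb P(W>0)/2$ and $\mathbb P(W>0)$, so $t_{2\delta}\le m^*(\delta)\le t_\delta$. Two independent batches give $t_\delta\le2t_{2\delta}$, because $(2\delta)^2\le\delta$. ∎

### B.8 Proof of Theorem 3.2 (Invariance of the Boundary)

We may take $K$ to be an integer. Let $n=40\,m_P^*(\delta)$, so that some estimator has error at most $\delta^4$ from $n$ observations in the family $P$. If $K^n\le\delta^{-3}$, the same estimator has error at most $\delta$ in the family $Q$, and we are done. Assume therefore that $K^{-n}<\delta^3\le\delta/16$.

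Fix $S$, and choose $\theta\in S$ satisfying (4) for $P$. With $\kappa=1/(16K^4)$, Lem. B.1(b) gives

$$\mathbb E_{P_\theta}\min\Big\{1,\sum_{j\in J}e^{-80K^4n\,h_P(\theta,j)}\sqrt{a_j^\kappa(Z_{1:2n})}\Big\}\le\frac\delta8 .\tag{5}$$

Draw $n'=80K^5n$ observations from $Q_\theta$. Since $q_\theta\ge p_\theta/K$, the law $Q_\theta$ is a mixture that gives weight $1/K$ to $P_\theta$. Mark the observations drawn from this component. Their number is binomial with mean $80K^4n$. By the Chernoff bound, it falls below $2n$ with probability at most

$$e^{-10K^4n}\le K^{-n}\le\delta/16 .$$

Otherwise, the first $2n$ marked observations form an i.i.d. sample from $P_\theta$.

If $r_j^P(z)\le\kappa$, then

$$r_j^Q(z)\le K^2r_j^P(z)\le\tfrac14\sqrt{r_j^P(z)} .$$

So $z$ is decisive in the family $Q$. It follows that the factor $a_j$ of the whole $Q$-sample is at most the factor $\sqrt{a_j^\kappa}$ of the first $2n$ marked observations. Also $n'h_Q\ge80K^4n\,h_P$.

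Comparison with (5) gives $f_{n'}\le\delta/8+\delta/16$ in the family $Q$. By Lem. B.2, $T_Q(\delta)\le4n'$. Thm. 2.1 now gives $m_Q^*(\delta)\le616\,n'=O(K^5)\,m_P^*(\delta)$. ∎

### B.9 Proof of Theorem 4.1 (A Wide Transition Comes from a Small Subfamily)

Fix a prior $\pi$, draw $\theta\sim\pi$, and let $\pi_n$ be the posterior after $n$ observations. Set

$$\lambda=\frac{\delta^2s}{384(b+2)m},\qquad F_n=\pi_n(\theta)^\lambda\in(0,1],\qquad \Delta_n=F_n-F_{n-1}.$$

We find a time at which $F_n$ is concentrated given $\theta$, and deduce that the posterior then places $\theta$ on a short list.

*Increments.* Let $\bar p=\sum_j\pi_{n-1}(j)p_j$ and $u=\ln\big(p_\theta(Z_n)/\bar p(Z_n)\big)$. Then $\Delta_n=F_{n-1}(e^{\lambda u}-1)$. Conditionally on $\theta$ and $Z_{1:n-1}$, we have $\mathbb Ee^{-u}\le1$. Since $e^{\lambda u}-1\ge\lambda u$,

$$\mathbb E\Delta_n\ge\lambda\,\mathbb E\big[F_{n-1}(u+e^{-u}-1)\big].$$

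The function $u+e^{-u}-1$ is at least $u^2/2$ for $u\le0$, and at least $u^2/(2+u)$ for $u\ge0$. For $u\le b$ we have $\lambda u\le1$, and so

$$(e^{\lambda u}-1)^2\le3\lambda^2u^2\le3\lambda^2(b+2)(u+e^{-u}-1).$$

If $b=\ln\beta$, then $u\le b$ almost surely. Otherwise, note that $Z_n$ has density $\bar p$ given $Z_{1:n-1}$, so

$$\mathbb P(u>b)\le\mathbb E\int\bar p\,\mathbf 1\Big\{\max_jp_j>e^b\bar p\Big\}\le\Gamma e^{-b}=\frac{\delta^2}{128m}.$$

Using $F_{n-1}\le1$ and $|\Delta_n|\le1$, we obtain in both cases

$$\mathbb E\Delta_n^2\le3\lambda(b+2)\,\mathbb E\Delta_n+\frac{\delta^2}{128m}.$$

The means $\mathbb E\Delta_n$ for $m<n\le m+s$ sum to at most one. Fix such an $n$ with $\mathbb E\Delta_n\le1/s$. Then $\mathbb E\Delta_n^2\le\delta^2/(64m)$.

*Concentration.* The Efron–Stein inequality states that a function $F$ of independent variables satisfies $\mathrm{Var}\,F\le\sum_i\mathbb E(F-F^{(i)})^2$, whenever $F^{(i)}$ does not depend on the $i$-th variable (Boucheron et al., 2013, Thm. 3.1). Apply it given $\theta$, with $F^{(i)}$ computed from the sample without $Z_i$. The posterior is symmetric in the observations and $n\le2m$, so

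$$\mathbb E\,\mathrm{Var}(F_n\mid\theta)\le n\,\mathbb E\Delta_n^2\le\delta^2/32 .$$

Draw a second sample of size $n$, independent of the first given $\theta$. Let $\pi_n'$ and $F_n'$ be the corresponding quantities. Then $\mathbb E(F_n-F_n')^2\le\delta^2/16$.

Put $\eta=\delta^2/4$. Our parameters satisfy $\eta^\lambda\ge1-\lambda\ln(1/\eta)\ge3/4$ and $N^{-\lambda}=e^{-540/384}\le1/4$. By Markov's inequality,

$$\mathbb P\big(\pi_n(\theta)\ge\eta,\ \pi_n'(\theta)<1/N\big)\le\delta^2/4 .\tag{6}$$

*A short list.* Since $n\ge m^*(1-\delta)$, some estimator $\hat\theta$ based on the first sample succeeds with probability at least $\delta$ at every target. Given that sample and the estimator's randomness, it succeeds with probability $\pi_n(\hat\theta)$. Hence $\mathbb P(\hat\theta=\theta,\ \pi_n(\theta)<\eta)\le\eta$. Conditional independence and (6) now give

$$\delta\,\mathbb P\big(\pi_n'(\theta)<1/N\big)\le\mathbb P\big(\hat\theta=\theta,\ \pi_n'(\theta)<1/N\big)\le\eta+\frac{\delta^2}4=\frac{\delta^2}2 .$$

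So the list $S=\{j:\pi_n'(j)\ge1/N\}$ contains $\theta$ with probability at least $1-\delta/2$. It has at most $N$ members, and it uses only one sample of size $n\le m+s$.

*Assembly.* Run an estimator for $S$ with error at most $\delta/4$ on fresh observations. The total error under $\pi$ is at most $3\delta/4$, and the sample size is at most the one claimed. This holds for every prior, so the minimax theorem finishes the proof. ∎

### B.10 Proof of Corollary 4.2 (Criteria for a Sharp Boundary)

Fix $\delta$, and put $m=\max\{m^*(1-\delta),\lceil m^*/2\rceil\}\le m^*$. To prove sharpness, it suffices to show that $m^*(\delta)\le m+o(m^*)$. Indeed, $m^*(\delta)\ge m^*$ then forces $m=m^*(1-\delta)$ eventually.

*(a)* Take $s=\lceil\varepsilon m\rceil$ for a fixed $\varepsilon\in(0,1)$. Then eventually $N\le(\Gamma m^*)^c$ for some $c=c(\varepsilon,\delta)$. By voting and the hypothesis, the last term of Thm. 4.1 is $o(m^*)$. Now let $\varepsilon\downarrow0$.

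*(b)* Write $h=h_{\min}$, and suppose that $m^*h\to\infty$. Take $s=\lceil\sqrt{m/h}\rceil$, which is eventually at most $m$. Then $\ln N=O_{\beta,\delta}(\sqrt{mh})$. By the union bound, the last term of Thm. 4.1 is at most

$$\big\lceil\ln(4N/\delta)/h\big\rceil=O_{\beta,\delta}\big(\sqrt{m/h}\big)=o(m^*).$$

This proves sharpness and the bound on the width.

Conversely, Le Cam's two-point bound shows that any estimator using $n$ observations has maximal error at least $\frac14(1-h)^{2n}$. Since $1-h\ge\beta^{-1/2}$, we get $m^*(\delta)\ge c_\beta\ln(1/(4\delta))/h$. If $m^*h$ is bounded along a subsequence, a small fixed $\delta$ gives $m^*(\delta)\ge2m^*\ge2m^*(1-\delta)$ along it. The boundary is then not sharp. ∎

### B.11 Proof of Proposition 4.3 (Reach of the Criterion)

*(a)* Let $\Theta=[M]$. An observation is a set $R\subseteq[M]$ with the label $\mathbf 1\{\theta\in R\}$, so $\Gamma\le2$. The set $R$ is a uniform singleton with probability $1/2$, a uniform subset with probability $\gamma=(\log_2M)/M$, and empty otherwise.

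All pairs have $h\ge\gamma/2$, so any $N\ge2$ candidates are learned from $O(M\ln N/\ln M)$ observations. Thus $m^*=O(M)$, and subfamilies of size $M^{o(1)}$ need $o(M)$ observations.

Take $\lfloor cM\rfloor$ observations with $c\in(0,1)$ fixed. The singleton $\{\theta\}$ appears with probability tending to $1-e^{-c/2}$, and it reveals the target.

Suppose that it does not appear. At least $(1-c)M-1$ alternatives never appear as singletons. With high probability there are $(c+o(1))\log_2M$ uniform subsets. Given their number, each of these alternatives is consistent with all the labels independently, with probability $M^{-c+o(1)}$. The version space therefore diverges in probability. Under the uniform prior the posterior is uniform on it, so the conditional success tends to zero.

By symmetry, the minimax success tends to $1-e^{-c/2}$. Hence $m^*\ge M/2$ eventually, while $m^*(1-\delta)\le M/4$ for small fixed $\delta$. The boundary is not sharp.

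*(b)* An observation is a scope $U$ of size $k$ and a uniform pattern different from $\sigma|_U$. So $\Gamma\le2^k/(2^k-1)\le2$. Let $\sigma$ have any law, and let $\rho$ be the law of $\sigma|_U$ for a fixed scope. The mutual information between $\sigma$ and the pattern is

$$\frac1{2^k-1}\sum_{y\in\{0,1\}^k}(1-\rho_y)\ln\frac1{1-\rho_y}\ \ge\ c_kH(\rho).$$

To see the inequality, note that both sides are continuous and positive away from point masses. Near a point mass, put $\varepsilon=1-\max_y\rho_y$. The sum is then at least $\varepsilon\ln(1/\varepsilon)$, while $H(\rho)=O_k(\varepsilon\ln(1/\varepsilon))$.

Shearer's inequality (Chung et al., 1986) states that $\mathbb E_UH(\sigma|_U)\ge\xi H(\sigma)$ when each coordinate lies in $U$ with probability at least $\xi$. Applying both bounds to the posterior shows that each observation multiplies the expected posterior entropy by at most $1-c_k\xi$.

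The Bayes error is at most the expected posterior entropy. By the minimax theorem, any $N\ge3$ candidates are therefore learned from $O_k(\xi^{-1}\ln\ln N)$ observations. For $N=(2m^*)^c$, this is $o(m^*)$ by hypothesis, and Cor. 4.2(a) applies. ∎

## C Discussion and Limitations

**Limitations.** Thm. 2.1 is a structural characterization and not a closed formula. Its coverage term depends on the joint law of many observations, and by Prop. 3.1, a general formula for that term would give the threshold of every increasing property up to a constant. The constants are not optimized, and the theorem does not give leading constants or limit laws inside a window. The decoders enumerate the candidates, so the results are information-theoretic. Cor. 4.2(a) is only a sufficient condition.

**Future work.** The exchange argument uses the independence of the batches, and we do not know whether Thm. 2.1 has an analogue for adaptively chosen observations. It is also open whether the invariance in Thm. 3.2 extends to approximate recovery.
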